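# A KNESER-TYPE THRESHOLD FOR SUMMABLE WEIGHTS IN QUASIMONOTONE BILEVEL VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial relaxed Tseng method of Ogbuisi and Shehu solves quasimonotone bilevel variational inequalities with upper-level weights whose sum diverges. We ask how small the weights may be if they must carry the iterates past the non-Minty solutions of the lower-level problem. Summable weights can suffice. At an interior non-Minty solution where the operator is $C^2$ and a transversality condition holds, an explicit Sturm–Liouville difference equation gives the answer. Apart from one critical step size, oscillation excludes strong convergence to that solution, while in finite dimensions nonoscillation produces a run, possibly started at a late index, that converges to it. For transversal zeros of order $p$ we find the sharp constant for the weights $cn^{-p/(p-1)}$. We also prove strong convergence to a Minty solution in Hilbert spaces for slowly summable weights, assuming a Hölder error bound, finitely many non-Minty solutions, and a bilevel solution that is Minty. In the quasimonotone example of Ogbuisi and Shehu, summable weights give error $O(n^{-2})$ from every starting point, which their weights cannot achieve.

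**Keywords.** Bilevel variational inequality; Minty solution; Oscillation theory; Quasimonotone operator; Tseng extragradient method.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,F:H\to H$ are continuous. We consider the bilevel variational inequality problem
$$\text{find }\hat x\in VI(C,A)\text{ such that }\langle F\hat x,x-\hat x\rangle\ge0\quad\forall x\in VI(C,A).\tag{1.1}$$
The solutions and the Minty solutions of the lower-level problem form the sets
$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\ \ \forall v\in C\},\qquad S_D=\{x\in C:\langle Av,v-x\rangle\ge0\ \ \forall v\in C\}.$$
The second is a closed convex subset of the first. We write
$$Z=VI(C,A)\setminus S_D$$
for the set of *non-Minty solutions*. It is empty when $A$ is pseudomonotone, but it need not be empty when $A$ is quasimonotone [2].

A standard method for the lower-level problem is that of Tseng [3]:
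$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=y_n+\tau(Ax_n-Ay_n).\tag{1.2}$$
Liu and Yang [4] proved weak convergence of a self-adaptive version for Lipschitz, sequentially weakly continuous, quasimonotone $A$ with $S_D\ne\emptyset$ and $Z$ finite. The limit may belong to $Z$. For a recent inertial variant, see [5].

To solve (1.1), one follows a lower-level step with output $z_n$ by Yamada's step [6],
$$x_{n+1}=z_n-\gamma\alpha_nFz_n,\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty.\tag{1.3}$$
Thong and Hieu [7] did this for pseudomonotone $A$. Ogbuisi and Shehu [1] combined (1.3) with an inertial relaxed form of (1.2). They obtained strong convergence for Lipschitz, sequentially weakly continuous, quasimonotone $A$ when $\hat x\in S_D$.

The necessity of the divergence condition goes back to Halpern [8]. Its role in monotone problems is studied in [9, 10], and recent last-iterate rates for such problems are given in [11]. The reason for it is geometric. The solution set is convex, and only the upper-level step moves the iterates inside it. The condition has a cost: if $F\hat x\neq0$, it forces $\sum\|x_n-\hat x\|=\infty$ (Theorem 3.5).

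This reasoning does not apply to [1, Example 4.3]. There $C=[-1,1]$, $Ax=x^2$ on $C$, and $Fx=x+2$. The upper level must choose between the *isolated* solutions $-1\in S_D$ and $0\in Z$, and a short push across $0$ is enough. Motivated by this example, we ask:

*How small may the weights $\alpha_n$ be if no run is to converge to a non-Minty solution?*

The continuous model $\dot x=-kx^2-2\gamma\alpha(t)$ suggests an answer. The substitution $x=\dot\varphi/(k\varphi)$ turns it into $\ddot\varphi+2k\gamma\alpha(t)\varphi=0$, and escape from $0$ corresponds to oscillation of $\varphi$. We show that such a description holds for the actual algorithm in any dimension, because the leading Taylor term of a quasimonotone operator at a point of $Z$ has rank one (Lemma 3.3). Let $\beta$ be the relaxation parameter and $\tau$ the limiting step size. For summable weights we prove the following.

1. At an interior point $\zeta\in Z$ that is transversal of order two (Definition 3.1), escape is governed by the oscillation of the linear equation (3.10). The weights need no regularity (Theorem 3.1).
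2. At a transversal point of order $p$, the threshold for $\alpha_n\sim cn^{-p/(p-1)}$ is
$$(p-1)^p\,\beta\tau\,(\gamma c)^{p-1}\kappa(\zeta)=1,$$
with an explicit constant $\kappa(\zeta)$ (Theorem 3.2). In finite dimensions, these local results give global convergence when all points of $Z$ are transversal (Theorem 3.3).
3. Without smoothness, if $\hat x\in S_D$, $Z$ is finite and a Hölder error bound holds, then sufficiently slowly summable weights give strong convergence to a point of $S_D$ (Theorem 3.4).

In 1 and 2, escape is proved in Hilbert spaces. Failure to escape is proved in finite dimensions, for runs started at a sufficiently late index. The critical case is settled only in Example 4.1. Summable weights cannot select within $S_D$, so our convergence theorems solve (1.1) when $S_D=\{\hat x\}$.

The Riccati technique and the scalar thresholds are classical; see Kneser [12], Hille [13], and [14] for the half-linear and discrete theories. The closest results on iterative schemes that we know are those of Pemantle [15] and Karatapanis [16]. They determine when random noise drives a one-dimensional process past a degenerate equilibrium. We know of no earlier result in which summable upper-level weights are shown to exclude non-Minty solutions.

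## 2. Preliminaries

We write $\mathbb B(x,r)$ for the closed ball, $P_C$ for the metric projection, and $R(x)=\|x-P_C(x-Ax)\|$ for the residual. The zeros of $R$ are the points of $VI(C,A)$, and $R(x)\le\|Ax\|$ on $C$.

**Definition 2.1.** The mapping $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. The mapping $F$ is *$\lambda$-strongly monotone*, with $\lambda>0$, if $\langle Fx-Fy,x-y\rangle\ge\lambda\|x-y\|^2$ for all $x,y\in H$.

**Definition 2.2.** For a real sequence $\{P_n\}$, the equation
$$\varphi_{n+2}-2\varphi_{n+1}+\varphi_n+P_n\varphi_{n+1}=0\tag{2.1}$$
is *nonoscillatory* if it has a solution that is positive for all large $n$. Otherwise it is *oscillatory*.

The next two lemmas are standard.

**Lemma 2.1.** *Equation (2.1) is nonoscillatory if and only if there are numbers $\omega_n>-1$ such that, for large $n$,*
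$$\omega_n-\omega_{n+1}\ge P_n+\frac{\omega_n^2}{1+\omega_n}.\tag{2.2}$$
*In that case they can be chosen so that equality holds.*

*Proof.* The relation $\varphi_{n+1}=(1+\omega_n)\varphi_n$ matches positive solutions of (2.1) with solutions $\omega_n>-1$ of $\omega_{n+1}=\omega_n/(1+\omega_n)-P_n$. This recursion is (2.2) with equality. Since $\omega/(1+\omega)$ increases on $(-1,\infty)$, a solution of (2.2) is a lower bound for the solution of the recursion with the same initial value. The latter therefore stays above $-1$. □

**Lemma 2.2.** *Let $p>1$ and $c>0$. If $r_n>0$ and $r_n-r_{n+1}\ge cr_n^p$ for large $n$, then $\limsup nr_n^{p-1}<\infty$.*

*Proof.* By convexity, $r_{n+1}^{1-p}-r_n^{1-p}\ge(p-1)r_n^{-p}(r_n-r_{n+1})\ge(p-1)c$. □

## 3. Main Results

The following conditions are in force unless stated otherwise.

(H1) $A$ is quasimonotone and $L_1$-Lipschitz on $H$, and $S_D\ne\emptyset$.

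(H2) $F$ is $\lambda$-strongly monotone and $L_2$-Lipschitz.

(H3) $\alpha_n>0$, $\sum\alpha_n<\infty$, $\varepsilon_n\ge0$ and $\varepsilon_n/\alpha_n\to0$.

We put
$$b_n=\gamma\sum_{k\ge n}\alpha_k .$$

**Algorithm 3.1** ([1]). Fix $\theta,\gamma>0$, $\mu\in(0,1)$, $\beta\in(0,1]$ and a summable sequence $\rho_n\ge0$. Choose $N\ge1$, $x_{N-1},x_N\in H$ and $\tau_N>0$. For $n\ge N$ compute:

**Step 1.** $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** $y_n=P_C(w_n-\tau_nAw_n)$.

**Step 3.** $z_n=(1-\beta)w_n+\beta\big(y_n+\tau_n(Aw_n-Ay_n)\big)$.

**Step 4.** $x_{n+1}=z_n-\gamma\alpha_nFz_n$ and
$$\tau_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \tau_n+\rho_n\Big\}.$$

A fraction with zero denominator is read as $+\infty$.

**Remark 3.1.** Step 2 is printed in [1] with $Ax_n$, but the analysis there uses $Aw_n$, as we do. A sequence generated by the algorithm is called a *run*. Starting at $N>1$ amounts to shifting the parameter sequences. Since $\min\{\tau_N,\mu/L_1\}\le\tau_{n+1}\le\tau_n+\rho_n$, each run has a *limit step*
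$$\tau=\lim\tau_n\ge\min\{\tau_N,\mu/L_1\};$$
see [4, Lemma 3.1]. We call $\zeta\in Z$ a *$\tau$-trap* if some run with limit step $\tau$ converges strongly to $\zeta$.

Inequality (3.1) below is the usual estimate for Tseng's method; compare [1, Lemma 3.2].

**Lemma 3.1.** *Put $c_0=\beta(1-\mu^2)/2$. For every run, all large $n$ and all $v\in C$,*
$$\|z_n-v\|^2\le\|w_n-v\|^2-c_0\|w_n-y_n\|^2-2\beta\tau_n\langle Ay_n,y_n-v\rangle,\tag{3.1}$$
$$R(y_n)\le(L_1+1/\tau_n)\|w_n-y_n\|.\tag{3.2}$$
*Moreover, $\lim\|x_n-v\|$ exists for $v\in S_D$, and $x_n-y_n$, $x_{n+1}-x_n$ and $R(y_n)$ tend to zero.*

*Proof.* Let $t_n=y_n+\tau_n(Aw_n-Ay_n)$. Expanding the square and using $\langle y_n-w_n+\tau_nAw_n,y_n-v\rangle\le0$ gives
$$\|t_n-v\|^2\le\|w_n-v\|^2-\|w_n-y_n\|^2+\tau_n^2\|Aw_n-Ay_n\|^2-2\tau_n\langle Ay_n,y_n-v\rangle .$$
We have $\tau_{n+1}\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$ and $\tau_n/\tau_{n+1}\to1$. Convexity of the squared norm now gives (3.1). The vector $d_n=(w_n-y_n)/\tau_n-Aw_n$ is normal to $C$ at $y_n$. Hence $y_n=P_C(y_n+d_n)$ and $R(y_n)\le\|d_n+Ay_n\|$, which gives (3.2). Summability of $\alpha_n$ has not been used so far.

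For $v\in S_D$ and large $n$, (3.1) yields $\|z_n-v\|\le\|w_n-v\|$, so
$$\|x_{n+1}-v\|\le\|x_n-v\|+\varepsilon_n+\gamma\alpha_n\|Fz_n\|.\tag{3.3}$$
Here $\|Fz_n\|\le\|Fv\|+L_2(\|x_n-v\|+\varepsilon_n)$. By (H3) the run is bounded and $\|x_n-v\|$ converges. The sequences $\|w_n-v\|$ and $\|z_n-v\|$ have the same limit, so (3.1) gives $w_n-y_n\to0$. The remaining claims follow. □

The argument of the next lemma is that of Aussel and Hadjisavvas [17]. That $A$ vanishes on $Z$ is well known [2, 4].

**Lemma 3.2.** *For $\zeta\in Z$ there are $v_\zeta\in C$ and $\delta>0$ such that*
$$\langle Ax,x-v_\zeta\rangle\ge\delta\|Ax\|\qquad\forall x\in\mathbb B(\zeta,\delta).\tag{3.4}$$
*In particular, $A\zeta=0$.*

*Proof.* As $\zeta\notin S_D$, some $v_\zeta\in C$ satisfies $\langle Av_\zeta,\zeta-v_\zeta\rangle>0$. For small $\delta$ we then have $\langle Av,x-v\rangle>0$ whenever $v\in\mathbb B(v_\zeta,\delta)$ and $x\in\mathbb B(\zeta,\delta)$. Quasimonotonicity gives $\langle Ax,x-v\rangle\ge0$, and minimizing over $v$ gives (3.4). At $x=\zeta$ the left side of (3.4) is nonpositive. □

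**Lemma 3.3.** *Let $\zeta\in Z$. Suppose that $A(\zeta+h)=Q(h)+o(\|h\|^p)$, where $Q\neq0$ is a continuous homogeneous polynomial mapping of degree $p\ge1$. Then $p$ is even and*
$$Q(h)=q(h)\,e$$
*for a unit vector $e$ and a scalar polynomial $q\ge0$. Moreover, $Ax/\|Ax\|\to e$ in norm as $x\to\zeta$ with $Ax\ne0$.*

*Proof.* Put $x=\zeta+th$ in (3.4), divide by $t^p$ and let $t\downarrow0$. This gives
$$\langle Q(h),\zeta-v_\zeta\rangle\ge\delta\|Q(h)\|\qquad\forall h\in H.$$
If $p$ were odd, replacing $h$ by $-h$ would give $Q=0$. Thus $p$ is even. The same inequality shows that $\langle Q(k),k\rangle\ge\frac\delta2\|Q(k)\|$ on $\mathbb B(\zeta-v_\zeta,\delta/2)$. Hence the polynomial $\langle Q(k),k\rangle$ is not identically zero, and so it is nonzero on a dense set.

The mapping $Q$ is quasimonotone, being the pointwise limit of the quasimonotone mappings $t^{-p}A(\zeta+t\,\cdot)$. We claim that
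$$\langle Q(h),k\rangle\langle Q(k),k\rangle\ge0\qquad\forall h,k\in H.$$
Otherwise, after replacing $k$ by $-k$ if necessary, $\langle Q(h),k\rangle>0>\langle Q(k),k\rangle$. For small $s>0$ we have $\langle Q(sh),k-sh\rangle>0$, and hence $\langle Q(k),k-sh\rangle\ge0$. Letting $s\downarrow0$ gives a contradiction.

By the claim and density, $\langle Q(h),k\rangle\langle Q(h'),k\rangle\ge0$ for all $h,h',k$. If $Q(h)$ and $Q(h')$ are nonzero, take $k=Q(h)/\|Q(h)\|-Q(h')/\|Q(h')\|$. It follows that they have the same direction. Thus $Q=qe$ with $q\ge0$.

For the last assertion, fix $\eta\in(0,1/4)$ and a unit vector $k_0$ with $q(k_0)>0$. Let $d$ be any unit vector with $\langle d,e\rangle\le0$. The polynomial $s\mapsto q(d-2\eta e+sk_0)$ is nonnegative and has leading coefficient $q(k_0)$. By equivalence of norms on polynomials of degree at most $p$, its maximum on $[-\eta,\eta]$ is at least some $m>0$ independent of $d$. Let $k=d-2\eta e+sk_0$ at a maximizing $s$. Then
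$$q(k)\ge m,\qquad\langle e,k\rangle\le-\eta,\qquad\|k\|\le2.$$
So there is $t>0$, independent of $d$, with $\langle A(\zeta+tk),-k\rangle\ge m\eta t^p/2$. Also $\|A(\zeta+tk)\|\le2L_1t$. Hence there is $r\in(0,\eta t]$, independent of $d$, such that
$$\langle A(\zeta+tk),x-\zeta-tk\rangle>0\qquad\forall x\in\mathbb B(\zeta,r).$$
For such $x$, quasimonotonicity gives $\langle Ax,k\rangle\le\eta\|Ax\|$, and therefore $\langle Ax,d\rangle\le4\eta\|Ax\|$.

Suppose $Ax\neq0$. Since $4\eta<1$, the vector $Ax/\|Ax\|$ is not an admissible $d$, so it has positive inner product with $e$. Taking $d\perp e$ shows that its component orthogonal to $e$ has norm at most $4\eta$. It is therefore within $8\eta$ of $e$. □

**Definition 3.1.** Let $p\ge2$ be an integer. A point $\zeta\in Z$ is *$p$-flat* if $\zeta\in\operatorname{int}C$, $A$ is $C^p$ near $\zeta$, and its derivatives of order less than $p$ vanish at $\zeta$. By Lemma 3.3,
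$$A(\zeta+h)=q(h)e+o(\|h\|^p).$$
If the $p$-th derivative also vanishes, we take $q=0$ and any unit vector $e$. Put
$$f=F\zeta,\qquad\kappa(\zeta)=\inf_{s>0}\frac{q(f+se)}{s}.$$
The point is *transversal of order $p$* if, in addition, $q(ue+bf)>0$ for all $u,b\ge0$ with $u+b>0$. Equivalently, for some $m>0$,
$$q(ue+bf)\ge m(u+b)^p\qquad\forall u,b\ge0.\tag{3.5}$$

**Remark 3.2.** Lemma 3.3 with $p=1$ shows that $DA(\zeta)=0$ whenever this derivative exists. So every interior point of $Z$ near which $A$ is $C^2$ is $2$-flat. Then $q(h)=\langle Bh,h\rangle$ with $B$ self-adjoint and positive semidefinite, and
$$\kappa(\zeta)=2\Big(\langle Be,f\rangle+\sqrt{\langle Be,e\rangle\langle Bf,f\rangle}\Big).\tag{3.6}$$
Transversality of order two is equivalent to $\kappa(\zeta)>0$. If $B$ is positive definite, it fails only when $f$ is a nonpositive multiple of $e$.

We next reduce the iteration near $\zeta$ to a scalar recursion. Given $\tau_n$ and $x',x\in H$, put
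$$w=x+P_{\mathbb B(0,\varepsilon_n)}(\theta(x-x')),\qquad y=w-\tau_nAw,\qquad z=w-\beta\tau_nAy,$$
$$g_n(x',x)=\beta\tau_n\|Ay\|,\qquad \Delta_n(x',x)=\beta\tau_nAy+\gamma\alpha_nFz-(w-x).$$
These functions are continuous. If $(x',x)=(x_{n-1},x_n)$ and $y\in C$, the algorithm reads $x_{n+1}=x_n-\Delta_n(x_{n-1},x_n)$.

**Lemma 3.4.** *Let $\zeta$ be $p$-flat, let $\tau_n\to\tau>0$, and let $\eta>0$. There are $\sigma\in(0,2]$, $r>0$ and $n_1$ such that, for $n\ge n_1$, $x'\in H$ and $x\in\mathbb B(\zeta,r)$:*

*(a) $y\in C$ and $\|\Delta_n-g_ne-\gamma\alpha_nf\|\le\sigma(g_n+\gamma\alpha_n)$;*

*(b) if $u\ge0$ and $\|x-\zeta-ue-b_nf\|\le\sigma(u+b_n)$, then*
$$|g_n-\beta\tau q(ue+b_nf)|\le\eta(u+b_n)^p.$$

*Proof.* Put $K=3+\|f\|$, and let $\Lambda$ be the Lipschitz constant of $q$ on $\mathbb B(0,K+2)$. Choose $\sigma\in(0,2]$ with $2\beta\tau\sigma\Lambda\le\eta/2$, taking $\sigma=2$ if $q=0$. As $r\to0$ and $n\to\infty$, the points $w,y,z$ tend to $\zeta$ uniformly. Below, $r$ is sufficiently small and $n_1$ sufficiently large.

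(a) We have $y\in C$ because $\zeta$ is interior. The bound $\|\beta\tau_nAy-g_ne\|\le\sigma g_n$ follows from Lemma 3.3 if $q\ne0$, and is trivial if $q=0$. The remaining terms have norm at most $\gamma\alpha_nL_2\|z-\zeta\|+\varepsilon_n\le\sigma\gamma\alpha_n$.

(b) Put $s=u+b_n\ge\gamma\alpha_n$. Then $\|x-\zeta\|\le Ks$ and $\varepsilon_n\le\sigma s/2$. Consequently,
$$\tau_n\|Aw\|=O(\|w-\zeta\|^2)=O\big((r+\varepsilon_n)s\big),$$
and so $\|y-x\|\le\sigma s$. Thus $\|y-\zeta\|\le(K+2)s$ and $\|y-\zeta-ue-b_nf\|\le2\sigma s$. By homogeneity,
$$\beta\tau|q(y-\zeta)-q(ue+b_nf)|\le2\beta\tau\sigma\Lambda s^p\le\eta s^p/2.$$
Finally, Taylor's formula and $\tau_n\to\tau$ give $|g_n-\beta\tau q(y-\zeta)|=o(1)\|y-\zeta\|^p\le\eta s^p/2$. □

**Lemma 3.5.** *Let $\zeta$ be a $\tau$-trap that is transversal of order $p$. There is a nonnegative sequence $u_n\to0$ such that, for each $t\in(0,\beta\tau)$ and all large $n$,*
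$$u_n-u_{n+1}\ge t\,q(u_ne+b_nf).\tag{3.7}$$

*Proof.* Take a run with limit step $\tau$ that converges to $\zeta$, and write $g_n=\beta\tau_n\|Ay_n\|$. By (3.1) and (3.4), for large $n$,
$$2\delta g_n\le\|x_n-v_\zeta\|^2-\|x_{n+1}-v_\zeta\|^2+O(\alpha_n).$$
Hence $u_n=\sum_{k\ge n}g_k$ is finite. Apply Lemma 3.4 with $\eta=(\beta\tau-t)m$, where $m$ is as in (3.5). For large $n$ we have $x_n-\zeta=\sum_{k\ge n}\Delta_k(x_{k-1},x_k)$, so summing (a) gives
$$\|x_n-\zeta-u_ne-b_nf\|\le\sigma(u_n+b_n).$$
Now (b) and (3.5) give (3.7). □

**Lemma 3.6.** *Let $\dim H<\infty$, let $\zeta$ be $p$-flat, and let $\tau,\eta>0$. Put*
$$\Phi_n(u)=\beta\tau q(ue+b_nf)+\eta(u+b_n)^p.$$
*Suppose that a nonnegative sequence $a_n\to0$ satisfies*
$$a_n-a_{n+1}\ge\Phi_n(a_n)\tag{3.8}$$
*for large $n$. Then, for every sufficiently large $N$, some run starting at $N$ has limit step $\tau$ and converges to $\zeta$.*

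*Proof.* We solve the recursion backward from a distant index. Define $\tau_n=\tau-\sum_{k\ge n}\rho_k$ and $K=3+\|f\|$, and take $\sigma,r,n_1$ from Lemma 3.4. Since $DA(\zeta)=0$ and $p\ge2$, we may decrease $r$ so that:

- on $\mathbb B(\zeta,4r)$, the mapping $A$ is $(\mu/\tau)$-Lipschitz and $\tau\|Ax\|\le r/(2K)$;
- $u\mapsto u-\Phi_n(u)$ is strictly increasing on $[0,r]$ whenever $b_n\le r$.

Take $N\ge n_1$ so large that, for $n\ge N$, inequality (3.8) holds, $\tau_n>0$, $\varepsilon_n\le r$ and $a_n+b_n\le r/(2K)$. For $n\ge N$ and $x\in\mathbb B(\zeta,r)$ we then have $w,y\in\mathbb B(\zeta,4r)$ and $g_n(x',x)\le r/(2K)$.

Let $\Pi$ be the projection onto $\mathbb B(\zeta,r)$. For $M>N$, consider the system
$$x_n=\zeta+b_Mf+\sum_{k=n}^{M-1}\Delta_k(\Pi x_{k-1},\Pi x_k),\qquad N\le n<M,$$
with $x_{N-1}=x_N$. Its right side is continuous and bounded, so Brouwer's theorem provides a solution. Put $u_n=\sum_{k=n}^{M-1}g_k(\Pi x_{k-1},\Pi x_k)$ and $u_M=0$. By Lemma 3.4(a),
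$$\|x_n-\zeta-u_ne-b_nf\|\le\sigma(u_n+b_n),\qquad\text{so}\qquad\|x_n-\zeta\|\le K(u_n+b_n).\tag{3.9}$$

We show by backward induction that $u_n\le a_n$. This is clear for $n=M$. Suppose $u_{n+1}\le a_{n+1}$. Since $a_{n+1}\le a_n$,
$$u_n+b_n\le a_n+b_n+r/(2K)\le r/K.$$
Hence $\Pi x_n=x_n$ by (3.9), and Lemma 3.4(b) gives $u_n-u_{n+1}\le\Phi_n(u_n)$. Therefore
$$u_n-\Phi_n(u_n)\le a_{n+1}\le a_n-\Phi_n(a_n),$$
and $u_n\le a_n$ by monotonicity.

Thus $\Pi$ is inactive, $\|x_n-\zeta\|\le K(a_n+b_n)$ for $N\le n<M$, and $x_{n+1}=x_n-\Delta_n(x_{n-1},x_n)$ for $N\le n\le M-2$. A diagonal subsequence as $M\to\infty$ gives an infinite sequence with the same bound and recursion. It converges to $\zeta$.

It remains to check the step sizes. The Lipschitz bound on $\mathbb B(\zeta,4r)$ shows that the fraction in Step 4 is at least $\tau\ge\tau_n+\rho_n$. So Step 4 returns $\tau_n+\rho_n=\tau_{n+1}$, and the sequence is a run. □

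For a transversal point of order two, put
$$E=\langle Be,e\rangle>0,\qquad G=\langle Be,f\rangle,\qquad D=E\langle Bf,f\rangle-G^2\ge0 .$$
Consider, for $t>0$, the equation
$$\varphi_{n+2}-2\varphi_{n+1}+\varphi_n+\big(tG\gamma\alpha_n+t^2Db_n^2\big)\varphi_{n+1}=0.\tag{3.10}$$
Let $t^*\in[0,\infty]$ be the supremum of the $t>0$ for which it is nonoscillatory, with $t^*=0$ if there are none.

**Theorem 3.1.** *Let $\zeta\in Z$ be transversal of order two, and let $\tau>0$.*

*(i) If $\beta\tau>t^*$, then $\zeta$ is not a $\tau$-trap.*

*(ii) If $\beta\tau<t^*$ and $\dim H<\infty$, then $\zeta$ is a $\tau$-trap.*

*Proof.* We use the identity
$$t^2E\,q(ue+bf)=\big(t(Eu+Gb)\big)^2+t^2Db^2.\tag{3.11}$$

(i) Suppose that $\zeta$ is a $\tau$-trap, and let $0<t<t'<\beta\tau$. With $u_n$ from Lemma 3.5, put $\omega_n=t(Eu_n+Gb_n)$, so that $\omega_n\to0$. By (3.7) for $t'$ and (3.11), for large $n$,
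$$\omega_n-\omega_{n+1}\ge tG\gamma\alpha_n+\frac{t'}t\big(\omega_n^2+t^2Db_n^2\big)\ge tG\gamma\alpha_n+t^2Db_n^2+\frac{\omega_n^2}{1+\omega_n}.$$
By Lemma 2.1, (3.10) is nonoscillatory. As $t<\beta\tau$ was arbitrary, $t^*\ge\beta\tau$.

(ii) Choose $t>\beta\tau$ for which (3.10) is nonoscillatory, and take $\omega_n>-1$ with equality in (2.2). Put $a_n=(\omega_n-tGb_n)/(tE)$. Then
$$tE(a_n-a_{n+1})=t^2Db_n^2+\frac{\omega_n^2}{1+\omega_n}.$$
So $a_n$ is eventually nonincreasing. It is bounded below, and hence converges. It follows that $\omega_n^2/(1+\omega_n)\to0$, so $\omega_n\to0$ and $a_n\downarrow0$. By (3.11),
$$a_n-a_{n+1}\ge\frac{t}{1+|\omega_n|}\,q(a_ne+b_nf).$$
Since $t>\beta\tau$, (3.5) gives (3.8) with $\eta=(t-\beta\tau)m/2$. Apply Lemma 3.6. □

The term $t^2Db_n^2$ vanishes in dimension one. In higher dimensions it measures how far $F$ displaces the iterates sideways, into a region where $A$ is larger.

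**Theorem 3.2.** *Let $\zeta\in Z$ be $p$-flat, and let $\tau>0$.*

*(i) If $\zeta$ is transversal of order $p$ and*
$$(p-1)\beta\tau\kappa(\zeta)\liminf_{n\to\infty}nb_n^{p-1}>1,$$
*then $\zeta$ is not a $\tau$-trap.*

*(ii) If $\dim H<\infty$, $nb_n^{p-1}\to\ell<\infty$ and $(p-1)\beta\tau\kappa(\zeta)\ell<1$, then $\zeta$ is a $\tau$-trap.*

*For $\alpha_n\sim cn^{-p/(p-1)}$, the quantity compared with $1$ is $(p-1)^p\beta\tau(\gamma c)^{p-1}\kappa(\zeta)$.*

*Proof.* Put $\nu=1/(p-1)$, so that $p\nu=1+\nu$.

(i) Suppose that $\zeta$ is a $\tau$-trap. By homogeneity, $q(ue+bf)\ge\kappa(\zeta)ub^{p-1}$ for $u,b\ge0$. Taking $t$ close to $\beta\tau$ in (3.7), we find $\nu'>\nu$ such that $u_{n+1}\le(1-\nu'/n)u_n$ for large $n$. Hence $u_n=O(n^{-\nu'})$. On the other hand, (3.5), (3.7) and the hypothesis on $b_n$ give
$$u_n\ge tm\sum_{k\ge n}b_k^p\ge c'n^{-\nu}$$
for some $c'>0$ and all large $n$. This is a contradiction.

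(ii) We have $n^\nu b_n\to b:=\ell^\nu$. There is $u>0$ with $\beta\tau q(ue+bf)<\nu u$. Indeed, if $b=0$, any small $u$ works. If $b>0$, take $u=bs$, where $s$ nearly attains the infimum defining $\kappa(\zeta)$. For $a_n=un^{-\nu}$,
$$n^{1+\nu}(a_n-a_{n+1})\to\nu u,\qquad n^{1+\nu}\Phi_n(a_n)\to\beta\tau q(ue+bf)+\eta(u+b)^p .$$
Thus (3.8) holds for small $\eta$, and Lemma 3.6 applies.

The last assertion follows from $b_n\sim(p-1)\gamma cn^{-\nu}$. □

We now turn to global convergence. In the next theorem $Z$ may be infinite.

**Theorem 3.3.** *Let $\dim H<\infty$, and let every point of $Z$ be transversal of some order. Then every run converges to a point of $VI(C,A)$. The limit belongs to $S_D$ if, for the limit step of the run, each point of $Z$ satisfies the hypothesis of Theorem 3.1(i) or of Theorem 3.2(i).*

*Proof.* By Lemma 3.1 the run is bounded and its cluster points belong to $VI(C,A)$. If one of them lies in $S_D$, the run converges to it. Otherwise, let $\zeta\in Z$ be a cluster point.

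Transversality gives $q(e)>0$. Choose $\eta\in(0,1)$ such that $q\ge q(e)/2$ on $\mathbb B(e,\eta)$, and let $\mathcal K$ be the closed convex cone generated by this ball. Since $q$ is even, for all small $r>0$ we have $\mathbb B(\zeta,r)\subset\operatorname{int}C$ and
$$A(\zeta-h)\ne0\qquad\text{for }h\in\mathcal K,\ \|h\|=r.\tag{3.12}$$
By Lemma 3.3, if $r$ is small, $n$ is large and $x_n\in\mathbb B(\zeta,r)$, then
$$x_n-x_{n+1}=\beta\tau_nAy_n+O(\alpha_n),\qquad Ay_n\in\mathcal K.\tag{3.13}$$

Suppose $x_n\not\to\zeta$. Decrease $r$ so that the run lies outside $\mathbb B(\zeta,r)$ infinitely often. Choose $m_j\to\infty$ with $x_{m_j}\to\zeta$, and let $n_j>m_j$ be the first exit time from the ball. The increments tend to zero, so a subsequence of $x_{n_j}$ converges to some $\xi$ with $\|\xi-\zeta\|=r$. Summing (3.13) over $m_j\le n<n_j$ and using $b_{m_j}\to0$, we obtain $\zeta-\xi\in\mathcal K$. But $\xi\in VI(C,A)\cap\operatorname{int}C$, so $A\xi=0$. This contradicts (3.12).

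Thus the run converges. The second assertion follows from Theorems 3.1 and 3.2. □

Theorems 3.2 and 3.3 give the following threshold.

**Corollary 3.1.** *Let $\dim H<\infty$ and $S_D=\{x^*\}$. Suppose that $Z\ne\emptyset$, that all its points are transversal of order two, and that $n^2\alpha_n\to c\in(0,\infty)$. Put $\kappa_0=\inf_Z\kappa$.*

*(i) If $\beta\tau\gamma c\kappa_0>1$, every run with limit step $\tau$ converges to $x^*$.*

*(ii) If $\beta\tau\gamma c\kappa_0<1$, some run with limit step $\tau$ converges to a point of $Z$.*

The next theorem holds in any Hilbert space. It needs neither differentiability nor weak continuity of $A$, and it allows points of $Z$ on the boundary of $C$.

**Theorem 3.4.** *Suppose that (1.1) has a solution $\hat x\in S_D$ and that $Z$ is finite. Let $p\ge2$ be real, and suppose that on each bounded subset of $C$ there is a constant $M$ with*
$$\operatorname{dist}(x,VI(C,A))^p\le M\,R(x).\tag{3.14}$$
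*If $\limsup nb_n^{p-1}=\infty$, then every run converges strongly to a point of $S_D$. In particular, it converges strongly to $\hat x$ if $S_D=\{\hat x\}$.*

*Proof.* By Lemma 3.1 and (3.14), $\operatorname{dist}(x_n,VI(C,A))\to0$. The closed set $S_D$ and the finitely many points of $Z$ are at positive distances from one another, and $x_{n+1}-x_n\to0$. So either $\operatorname{dist}(x_n,S_D)\to0$ or $x_n\to\zeta$ for some $\zeta\in Z$.

In the first case, summing (3.3) with $v=P_{S_D}x_n$ gives
$$\|x_k-x_n\|\le2\operatorname{dist}(x_n,S_D)+O(b_n)\qquad(k\ge n).$$
The run is therefore Cauchy, and its limit lies in $S_D$.

We exclude the second case. By (1.1) and (H2), $\langle F\zeta,\zeta-\hat x\rangle\ge\lambda\|\zeta-\hat x\|^2>0$. Choose $s\in(0,1)$ so small that $v=(1-s)\hat x+sv_\zeta\in C$ satisfies $\langle F\zeta,\zeta-v\rangle>0$. By (3.4) and $\hat x\in S_D$, for large $n$,
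$$\langle Ay_n,y_n-v\rangle\ge s\delta\|Ay_n\|.$$
Moreover, $\|w_n-v\|^2=\|x_n-v\|^2+o(\alpha_n)$ and
$$\|x_{n+1}-v\|^2=\|z_n-v\|^2-2\gamma\alpha_n\big(\langle F\zeta,\zeta-v\rangle+o(1)\big).$$
Put $r_n=\|x_n-v\|^2-\|\zeta-v\|^2$. By (3.1), there is $c_1>0$ such that, for large $n$,
$$r_n-r_{n+1}\ge c_1\big(\|w_n-y_n\|^2+\|Ay_n\|+\gamma\alpha_n\big).\tag{3.15}$$
Since $r_n\to0$, summation gives $r_n\ge c_1b_n>0$.

On the other hand,
$$r_n=O(\|x_n-\zeta\|)=O\big(\varepsilon_n+\|w_n-y_n\|+\|y_n-\zeta\|\big),$$
and (3.14) gives $\|y_n-\zeta\|^p\le M\|Ay_n\|$ for large $n$. As $p\ge2$, the right side of (3.15) is at least $c_2r_n^p$ for some $c_2>0$. Lemma 2.2 now shows that $nb_n^{p-1}$ is bounded, a contradiction. □

**Remark 3.3.** If $\dim H<\infty$, $A$ and $C$ are semialgebraic, and $VI(C,A)$ is finite, then the Łojasiewicz inequality gives (3.14) for some $p$. The summable weights $\alpha_n=1/((n+2)\log^2(n+2))$ satisfy the hypothesis of Theorem 3.4 for every $p$.

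Summable weights cannot select within $S_D$. To see this, start at $x_{N-1}=x_N=v\in S_D$, with $N$ large and $\tau_N+\sum_{k\ge N}\rho_k\le\mu/L_1$. Then (3.3) holds for all $n\ge N$, and the run stays within $O(b_N)$ of $v$.

Our last theorem shows that a solution which the iterates avoid limits the attainable rate.

**Theorem 3.5.** *In (H3), replace summability by $\alpha_n\to0$. Let a run with limit step $\tau$ converge strongly to $x^*\in S_D$.*

*(i) If $\|x-x^*\|\le MR(x)$ for $x\in C$ near $x^*$, and $\alpha_{n+1}/\alpha_n\to1$, then $\|x_n-x^*\|=O(\alpha_n)$.*

*(ii) If $Fx^*\ne0$, then $\alpha_n=O(\|x_n-x^*\|+\|x_{n+1}-x^*\|)$. In particular, $\sum\alpha_n=\infty$ implies $\sum\|x_n-x^*\|=\infty$.*

*(iii) If $Fx^*\neq0$, $\dim H<\infty$, and some $p$-flat point of $Z$ is not a $\tau$-trap, then*
$$\limsup_{n\to\infty} n^{p/(p-1)}\|x_n-x^*\|>0.$$

*Proof.* Inequalities (3.1) and (3.2) remain valid, and $w_n,y_n,z_n\to x^*$.

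(i) By (3.2), $\|w_n-x^*\|=O(\|w_n-y_n\|)$. Hence (3.1) gives $\|z_n-x^*\|\le\vartheta\|w_n-x^*\|$ for some $\vartheta<1$ and all large $n$. Thus
$$\|x_{n+1}-x^*\|\le\vartheta\|x_n-x^*\|+O(\alpha_n).$$
Dividing by $\alpha_{n+1}$ shows that $\|x_n-x^*\|/\alpha_n$ is bounded.

(ii) For large $n$,
$$\gamma\alpha_n\|Fz_n\|=\|x_{n+1}-z_n\|\le\|x_{n+1}-x^*\|+\|x_n-x^*\|+\varepsilon_n .$$
Now use $Fz_n\to Fx^*\neq0$ and $\varepsilon_n=o(\alpha_n)$.

(iii) Otherwise (ii) gives $\alpha_n=o(n^{-p/(p-1)})$. Then (H3) holds, and Theorem 3.2(ii) with $\ell=0$ makes every $p$-flat point a $\tau$-trap. □

## 4. Examples

The following examples are worked out exactly.

**Example 4.1.** We return to [1, Example 4.3]. Let $H=\mathbb R$, $C=[-1,1]$, $Fx=x+2$, and
$$Ax=\begin{cases}x^2,&|x|\le1,\\2|x|-1,&|x|>1.\end{cases}$$
Then $L_1=2$, $\hat x=-1$, $S_D=\{-1\}$ and $Z=\{0\}$. At $0$ we have $q(h)=h^2$, $e=1$, $f=2$ and $\kappa=8$. For $\alpha_n=c/n^2$ the threshold is therefore
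$$8\beta\tau\gamma c=1.$$

The experiment in [1] uses $\beta=\mu=0.7$, $\gamma=1$, initial step $1$ and $\alpha_n=2/(3n)$. By Theorem 3.5(ii), its errors are not summable. Take instead $\alpha_n=2/(3n^2)$ and $\varepsilon_n=n^{-3}$. Since $\tau\ge0.35$, we have $8\beta\tau\gamma c>1.3$, so the method converges to $-1$ from all initial points. Near $-1$ we have $R(x)=x+1$ on $C$, and Theorem 3.5(i) gives
$$|x_n+1|=O(n^{-2}).$$
By Theorem 3.5(iii), any weights that give error $o(n^{-2})$ make $0$ a trap.

Here we can also settle the critical case, with failing runs that start at $N=1$ and fill an open set of initial points. Let $\rho_n=0$ and $\tau_1=\tau\le\mu/2$, so that $\tau_n\equiv\tau$. Let $\alpha_n=c/n^2$ with $\gamma c<1$, and let $\varepsilon_n=O(n^{-3})$. We claim:

*The method converges to $-1$ from all $x_0,x_1$ if and only if $8\beta\tau\gamma c>1$. Otherwise it converges to $0$ for every $x_0$ and every sufficiently large $x_1$.*

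By Corollary 3.1, only the case $8k\gamma c\le1$, where $k=\beta\tau<1/2$, needs proof. If $0<w_n\le1$, then $z_n=w_n-ky_n^2\ge w_n-kw_n^2$. If $w_n>1$, then $z_n\ge y_n\ge1/2$. Consequently, for $0<s\le1/2$,
$$w_n\ge s\quad\Longrightarrow\quad z_n\ge s-ks^2.$$
Put $h_n=(1+1/\log n)/(2kn)$. Taylor's formula gives
$$h_n-h_{n+1}=kh_n^2+\frac1{4kn^2}+\frac1{4kn^2\log^2n}+O(n^{-3}).$$
Since $2\gamma c\le1/(4k)$, there is $n_2$, independent of the run, such that $n\ge n_2$ and $x_n\ge h_n$ imply
$$x_{n+1}=(1-\gamma\alpha_n)z_n-2\gamma\alpha_n\ge h_n-kh_n^2-\frac1{4kn^2}-O(n^{-3})\ge h_{n+1}.$$
For $w_n>1$ we also have $z_n\ge2k(w_n-1)$. As $\gamma\alpha_n<1$, it follows that $x_{n_2}\to\infty$ as $x_1\to\infty$, uniformly in $x_0$. So for large $x_1$ the run is eventually positive. By Theorem 3.3 it converges to $0$.

In the remaining examples, $C=H=\mathbb R^d$, $Fx=x-a$, $\alpha_n=c/n^2$ and $Ax=\psi(x)x$ with $\psi\ge0$. Such an operator is quasimonotone. It is Lipschitz for the functions below, because $\psi$ and $\|x\|\,\|\nabla\psi(x)\|$ are bounded. In both cases $S_D=\{0\}$.

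**Example 4.2.** Fix a unit vector $\zeta$ and let
$$\psi(x)=\frac{\|x-\zeta\|^2}{1+\|x-\zeta\|^2}.$$
Then $Z=\{\zeta\}$, $B=I$, $e=\zeta$ and $f=\zeta-a$. The point $\zeta$ is transversal of order two unless $a\in[1,\infty)\zeta$. If $\phi$ is the angle between $f$ and $\zeta$, then (3.6) gives
$$\kappa=4\|f\|\cos^2(\phi/2).$$
All runs with limit step $\tau$ converge to $0$ when $\beta\tau\gamma c\kappa>1$, and $0$ solves (1.1) exactly when $\langle a,\zeta\rangle\le0$. For $d\ge2$ and large $c$, the iterates escape $\zeta$ even when $\pi/2\le\phi<\pi$. Then $G\le0$, and the oscillation of (3.10) comes entirely from the term $t^2Db_n^2$.

**Example 4.3.** Let $\|a\|<1$ and
$$\psi(x)=\Big(\frac{\|x\|^2-1}{\|x\|^2+1}\Big)^2.$$
Now $Z$ is the whole unit sphere. At $\zeta\in Z$ we have $e=\zeta$, $q(h)=\langle\zeta,h\rangle^2$ and $\kappa(\zeta)=4(1-\langle a,\zeta\rangle)$. By Corollary 3.1, every run with limit step $\tau$ converges to $0$ if
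$$4\beta\tau\gamma c(1-\|a\|)>1.$$
If the reverse strict inequality holds, some such run converges to a point of the sphere.

## References

[1] F.U. Ogbuisi, Y. Shehu, A new inertial relaxed Tseng extrgradient method for solving quasi-monotone bilevel variational inequality problems in Hilbert spaces, J. Nonlinear Var. Anal. 7 (2023), 449–464.

[2] M.L. Ye, Y.R. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141–150.

[3] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[4] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491–508.

[5] J.-W. Peng, J.-J. Luo, A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370.

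[6] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, pp. 473–504.

[7] D.V. Thong, D.V. Hieu, A strong convergence of modified subgradient extragradient method for solving bilevel pseudomonotone variational inequality problems, Optimization 69 (2020), 1313–1334.

[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[9] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005), 555–572.

[10] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753–3763.

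[11] R.I. Boţ, E. Chenchene, D.A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181.

[12] A. Kneser, Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen, Math. Ann. 42 (1893), 409–435.

[13] E. Hille, Non-oscillation theorems, Trans. Amer. Math. Soc. 64 (1948), 234–252.

[14] O. Došlý, P. Řehák, Half-Linear Differential Equations, Elsevier, Amsterdam, 2005.

[15] R. Pemantle, When are touchpoints limits for generalized Pólya urns?, Proc. Amer. Math. Soc. 113 (1991), 235–243.

[16] K. Karatapanis, One-dimensional system arising in stochastic gradient descent, arXiv:1802.06760.

[17] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004), 445–450.
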